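\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{xmpl}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\norm}[2]{\|#1\|_{#2}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{Extension and interpolation in spectral Barron spaces\\ on domains and spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu and Math\'e asked whether the spectral Barron spaces $B^s(\Omega)$ on a bounded domain admit a common extension operator. We settle this question and determine the role of the dimension $d\ge2$. On every bounded $C^{1,1}$ domain, a bounded linear or Lipschitz extension map $B^{s+\gamma}(\Omega)\to B^s(\R^d)$, with $s,\gamma\ge0$, exists if and only if $\gamma\ge(d-1)/2$. In contrast, on the unit ball one nonlinear map extends any bounded range of these spaces without loss, and its bounds and the interpolation constants are independent of $d$. On the cube, the best interpolation constant for indices $0\le r<s<t$ with $s\ge2$ has the exact order $d^{(s-r)(t-s)/(2(t-r))}$. On the sphere the usual interpolation inequality fails, and we find the sharp exponent for $s\ge0$ and $r\ge-(d-1)/2$. For inverse problems with smoothness $p$ and a link condition of degree $a\le(d-1)/2$, the uniform-norm stability rate is $\delta^{p/(p+a)}$ on the ball, but $\delta^{p/(p+2a)}$ on the sphere.
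\end{abstract}

\section{Introduction}

Shallow neural networks
\begin{equation}\label{eq:net}
g_n(x)=a_0+\sum_{i=1}^n a_i\,\sigma(w_i\cdot x+b_i)
\end{equation}
approximate some functions of many variables at a rate that does not depend on the number of variables. Barron \cite{Barron} proved the rate $n^{-1/2}$ for functions whose Fourier transform has a finite first moment. His condition belongs to the scale of spectral Barron spaces $B^s(\R^d)$, $s\in\R$, with norms
\[
\norm{U}{s}:=\int_{\R^d}|\hat U(\xi)|\,\jb\xi^s\,d\xi,\qquad \jb\xi:=(1+|\xi|^2)^{1/2}.
\]
The approximation takes place on a bounded set $\Omega$. The relevant norm is therefore the smallest norm of an extension,
\begin{equation}\label{eq:quotient}
\norm{u}{s,\Omega}:=\inf\{\norm Us:\ U|_\Omega=u\},
\end{equation}
and the resulting space is denoted by $B^s(\Omega)$.

Lu and Math\'e \cite{LM} built a regularization theory on the interpolation inequality
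\begin{equation}\label{eq:whole}
\norm Us\le\norm Ur^{\theta}\,\norm Ut^{1-\theta},\qquad r<s<t,\quad \theta:=\frac{t-s}{t-r}.
\end{equation}
On $\R^d$ this is H\"older's inequality, see also \cite{CLT,LiaoMing}, and \cite{CLTper} for periodic functions. It does not pass directly to a domain, because a good extension for the index $r$ may be a bad one for the index $t$. Lu and Math\'e pose the existence of a common extension operator as an open problem, which they trace back to \cite{Barron}. Their own analysis assumes that the solution has compact support. In high dimension this is a severe restriction. If $U$ vanishes outside the unit ball, then subtracting its means over spheres of radius two gives $\sup|U|\le (2/d)\norm U2$.

In this work we solve the extension problem and study interpolation for the norms \eqref{eq:quotient}. Throughout, $d\ge2$, the number $\theta$ is as in \eqref{eq:whole}, and
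\[
\nu:=\frac{d-1}2,\qquad \beta:=\frac{(s-r)(t-s)}{t-r}.
\]

We first show that on the unit ball the interpolation inequality holds, and a common nonlinear extension exists, with constants \emph{independent of the dimension} (Theorem~\ref{thm:free}). For convex domains with inradius at least one, the constants depend on the domain only through its eccentricity. This dependence is real: on the cube the best constant has order $d^{\beta/2}$ when $r\ge0$ and $s\ge2$ (Theorem~\ref{thm:cube}).

Next we turn to linear extension operators, for nonnegative indices. On a bounded Lipschitz domain, the number of derivatives they must lose is determined by the Barron norm needed to separate the domain from its exterior with a small margin (Theorem~\ref{thm:linear}). The loss is never zero, so the operator sought in \cite{LM} does not exist. It is arbitrarily small on convex polytopes, and it is \emph{exactly $\nu$ on every bounded $C^{1,1}$ domain} (Theorem~\ref{thm:loss}). The same holds for Lipschitz extension maps.

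Finally, we consider the sphere, motivated by the question in \cite{LM} about problems posed on lower-dimensional boundaries. There even a nonlinear common extension is impossible, and we determine the exponent that replaces $\theta$ (Theorem~\ref{thm:sphere}). The consequences for inverse problems are drawn in Section~\ref{sec:inverse}.

Several classical ideas enter the proofs. In the unweighted case without loss, the absence of a linear extension from a Lipschitz domain follows from Rosenthal's theorem on complemented ideals \cite{Rosenthal}, see also \cite{AMR}. Our necessary condition is a quantitative form of the averaging argument of Rudin \cite{Rudin} that underlies this theorem. The exponent $\nu$ is familiar from spherical Lebesgue constants \cite{Liflyand}. Dyadic extension formulas with inward-pointing kernels were used by Rychkov \cite{Rychkov}, and localization by finite propagation speed goes back to Cheeger, Gromov and Taylor \cite{CGT}. The decay of the Fourier transform of surface measure, which drives our results on the sphere, is also the source of Schwartz's counterexample to spectral synthesis \cite{Schwartz}.

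\section{Spectral Barron spaces on domains and their interpolation}\label{sec:domains}

In this section the constants $c,C>0$ depend only on the smoothness indices. They never depend on $d$ or on $\Omega$.

\subsection{Restriction spaces}

Functions are complex valued. We write $e_\xi(x)=e^{i\xi\cdot x}$ and normalize the Fourier transform by $U=\int\hat U(\xi)e_\xi\,d\xi$. For a nonempty bounded open set $\Omega$, the restriction in \eqref{eq:quotient} is taken in the sense of distributions. The space $B^s(\Omega)$ is a quotient of a weighted $L^1$ space, and hence a separable Banach space.

If $U=\int e_\xi\,d\mu(\xi)$ for a measure $\mu$, we also write $\norm Us=\int\jb\xi^s\,d|\mu|$. Since $\jb{\xi+\eta}^s\le\jb\xi^s(1+|\eta|)^{|s|}$, every Schwartz function $H$ on $\R$ and every $v\in\R^d$ satisfy
\begin{equation}\label{eq:ridge}
\norm{e_\xi\,H(v\cdot x)}{s}\le\jb\xi^s\int_\R|\hat H(\tau)|\,(1+|\tau||v|)^{|s|}\,d\tau .
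\end{equation}

\begin{lemma}\label{lem:cutoff}
Let $k,\varepsilon>0$. There is $\chi\in C_c^\infty(\R^d)$, equal to one near $\overline\Omega$, such that $\chi U\in B^s(\R^d)$ and $\norm{\chi U}s\le(1+\varepsilon)\norm Us$ whenever $|s|\le k$ and $U=\int e_\xi\,d\mu$ has $\norm Us<\infty$.
\end{lemma}

\begin{proof}
Let $B$ be the unit ball. The function $|B|^{-1}1_B*1_{(1+h)B}$ equals one on $hB$. By Plancherel's theorem its $B^0$ norm is at most $(1+h)^{d/2}$. Choose $h$ small, mollify, and dilate by a large factor. This gives $\chi$ with $\int|\hat\chi(\eta)|(1+|\eta|)^k\,d\eta\le1+\varepsilon$, and $\widehat{\chi U}=\hat\chi*\mu$.
\end{proof}

Thus measures may be admitted in \eqref{eq:quotient} without changing the norm. In particular, $\norm{e_\xi}{s,\Omega}\le\jb\xi^s$. The map $\xi\mapsto e_\xi$ is continuous into $B^s(\Omega)$, and $u=\int\hat U(\xi)e_\xi\,d\xi$ holds as a Bochner integral for every extension $U\in B^s(\R^d)$. It therefore suffices to estimate the linear operators below on the functions $e_\xi$.

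\subsection{Dimension-free interpolation and extension}

\begin{ass}[Star-shaped domain]\label{ass:star}
The open set $\Omega$ satisfies $B(0,\rho)\subset\Omega\subset B(0,R)$ with $R\ge1$, and it is star-shaped with respect to every point of $B(0,\rho)$. We put $\kappa:=R/\rho$.
\end{ass}

After a translation this covers all bounded convex domains. We have $\kappa=1$ for the unit ball and $\kappa=\sqrt d$ for the cube $(-1,1)^d$.

We need a smoothing kernel supported in the unit ball. A radial probability density is unsuitable, since its Fourier transform stays close to one for $|\xi|\ll\sqrt d$. However, the Barron norms only require a bounded multiplier, and the $L^1$ norm of the kernel plays no role.

Fix an even function $0\le\phi\in C_c^\infty(-1,1)$ with integral one, and put $\varphi(\tau)=\int\cos(\tau y)\phi(y)\,dy$. The Schwartz function $\varphi(|\xi|)$ has the entire extension $\varphi(\sqrt{\zeta\cdot\zeta})$, and $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$. By the Paley--Wiener theorem, $\varphi(|\xi|)=\int K(y)e_\xi(y)\,dy$ with $K\in C_c^\infty(B(0,1))$. Under Assumption~\ref{ass:star} the operator
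\[
A_\varepsilon u(x):=\int K(y)\,u\big((1-\varepsilon)x+\varepsilon\rho y\big)\,dy,\qquad x\in\Omega,\quad 0<\varepsilon\le\tfrac12,
\]
is well defined for distributions $u$ on $\Omega$. It satisfies
\begin{equation}\label{eq:A}
A_\varepsilon e_\xi=\varphi(\varepsilon\rho|\xi|)\,e_{(1-\varepsilon)\xi}.
\end{equation}
Given $k\in\mathbb N$ and a real number $N\ge1$, we set
\[
m:=2k+2,\qquad \varepsilon:=\frac1{2mRN},\qquad T_N:=\sum_{l=1}^m(-1)^{l+1}\binom ml A_{l\varepsilon}.
\]

\begin{lemma}\label{lem:smooth}
Under Assumption~\ref{ass:star}, the functions $T_Ne_\xi$ and $e_\xi-T_Ne_\xi$ have extensions $W_{N,\xi}$ and $V_{N,\xi}$ in $B^k(\R^d)$, piecewise continuous in $\xi$, such that for all $|s|\le k$
\[
\norm{W_{N,\xi}}s\le C\jb\xi^s\min\Big\{1,\frac{\kappa N}{\jb\xi}\Big\}^m,\qquad
\norm{V_{N,\xi}}s\le C\jb\xi^s\min\Big\{1,\frac{\jb\xi}N\Big\}^m .
\]
\end{lemma}

\begin{proof}
We construct extensions given by measures and multiply them by the cutoff from Lemma~\ref{lem:cutoff}.

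Define $W_{N,\xi}$ on $\R^d$ through \eqref{eq:A}. The first bound follows from $l\varepsilon\le1/2$, from $l\varepsilon\rho|\xi|=l|\xi|/(2m\kappa N)$, and from the rapid decay of $\varphi$. For $|\xi|\ge N$ take $V_{N,\xi}=e_\xi-W_{N,\xi}$, and take $V_{N,0}=0$.

For $0<|\xi|<N$ put $h=|\xi|/(2mN)$ and $v=\xi/(R|\xi|)$. Then $|v|\le1$, and $|v\cdot x|\le1$ on $\Omega$. On $\Omega$ we have $e_\xi-T_Ne_\xi=e_\xi H(v\cdot x)$, where
\[
H(y)=\vartheta(y)\sum_{l=0}^m(-1)^l\binom ml\,\varphi(lh/\kappa)\,e^{-ilhy}
\]
and $\vartheta\in C_c^\infty(-2,2)$ equals one on $[-1,1]$. The sum is an $m$-th difference, with step $h$, of the function $\tau\mapsto\varphi(\tau/\kappa)e^{-i\tau y}$. As $\kappa\ge1$, the derivatives of $H$ up to order $k+2$ are bounded by $Ch^m$. Now \eqref{eq:ridge} gives the second bound for $V_{N,\xi}=e_\xi H(v\cdot x)$.
\end{proof}

\begin{theorem}[Interpolation and common extension]\label{thm:free}
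Let Assumption~\ref{ass:star} hold and let $k\in\mathbb N$. There is a constant $C$, depending only on $k$, with the following properties.
\begin{enumerate}
\item[(a)] For $-k\le r<s<t\le k$ and $u\in B^t(\Omega)$,
\[
\norm u{s,\Omega}\le C\kappa^\beta\,\norm u{r,\Omega}^\theta\,\norm u{t,\Omega}^{1-\theta}.
\]
\item[(b)] There is a map $\mathfrak S\colon B^{-k}(\Omega)\to B^{-k}(\R^d)$ such that $(\mathfrak Su)|_\Omega=u$ and
\[
\norm{\mathfrak Su}s\le C\kappa^{2k+2}\,\norm u{s,\Omega}\qquad\text{for all } |s|\le k,\ u\in B^s(\Omega).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $u\ne0$, setting $\mathfrak S0=0$.

(a) Lemma~\ref{lem:smooth} gives, for $N\ge1$,
\[
\norm u{s,\Omega}\le\norm{T_Nu}{s,\Omega}+\norm{u-T_Nu}{s,\Omega}
\le C(\kappa N)^{s-r}\norm u{r,\Omega}+CN^{s-t}\norm u{t,\Omega}.
\]
The final bound also holds for $0<N<1$, because $\norm u{s,\Omega}\le\norm u{t,\Omega}$. Choose $N$ with $N^{t-r}=\kappa^{r-s}\norm u{t,\Omega}/\norm u{r,\Omega}$.

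(b) Let $D_0=T_1$ and $D_j=T_{2^j}-T_{2^{j-1}}$ for $j\ge1$. Put
\[
q_j(\xi)=\min\{2^{-j}\jb\xi,\;2^j/\jb\xi\}.
\]
Then $\sum_jq_j\le4$, and $q_j^{k}\le 2^{js}\jb\xi^{-s}\le q_j^{-k}$ for $|s|\le k$. We extend $D_je_\xi$ by means of the functions $W$ if $\jb\xi\ge2^j$, and by means of the functions $V$ otherwise. This extension $Z_{j,\xi}$ satisfies
\[
\norm{Z_{j,\xi}}s\le C\kappa^m\jb\xi^sq_j(\xi)^m\le C\kappa^m2^{js}q_j(\xi)^{k+1},\qquad |s|\le k.
\]

We now choose a separate extension of $u$ for each $j$. Let $n_j$ be the infimum of $\int q_j^{k+1}|\hat U|\,d\xi$ over all extensions $U\in B^{-k}(\R^d)$ of $u$. It dominates a multiple of $\norm u{-k-1,\Omega}$, so it is positive. Choose an extension $U_j$ for which the integral is at most $2n_j$, and define
\[
\mathfrak Su:=\sum_{j\ge0}\int\hat U_j(\xi)\,Z_{j,\xi}\,d\xi .
\]
This definition does not involve $s$. If $U\in B^s(\R^d)$ is any extension of $u$, then
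\[
\norm{\mathfrak Su}s\le C\kappa^m\sum_j2^{js}n_j
\le C\kappa^m\int|\hat U|\sum_j2^{js}q_j^{k+1}\,d\xi\le 4C\kappa^m\norm Us .
\]
The $j$-th term of the series restricts to $D_ju$ on $\Omega$. The partial sums restrict to $T_{2^j}u$, which tends to $u$ in $B^{-k}(\Omega)$ by Lemma~\ref{lem:smooth} and dominated convergence.
\end{proof}

\subsection{The sharp constant on the cube}

For the cube, Theorem~\ref{thm:free} gives a constant of order $d^{\beta/2}$. To match it, we place exponential peaks at a suitable subgroup of the vertices.

We use Bourgain's theorem \cite{Bourgain}: for $q>2$, any $n$ orthonormal functions bounded by one on a probability space contain at least $c_qn^{2/q}$ functions $w_j$ such that $\|\sum\xi_jw_j\|_{L^q}\le C_q|\xi|$ for all coefficient vectors $\xi$. For $q=2$ this statement is trivial.

\begin{theorem}[The cube]\label{thm:cube}
Let $Q=(-1,1)^d$ and $0\le r<s<t$. The best constant $C_d$ in the inequality $\norm u{s,Q}\le C_d\norm u{r,Q}^\theta\norm u{t,Q}^{1-\theta}$ satisfies
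\[
c\,d^{(1-\theta)(t-\max\{s,2\})/2}\le C_d\le C\,d^{\beta/2}.
\]
In particular, $C_d\asymp d^{\beta/2}$ if $s\ge2$.
\end{theorem}

\begin{proof}
Since $\beta=(1-\theta)(t-s)$, only the lower bound remains to be shown. Let $q=\max\{s,2\}$. Bourgain's theorem provides $d$ characters $w_1,\dots,w_d$ with the above property on a group $\mathbb Z_2^n$ of size at most $Cd^{q/2}$. The image of the homomorphism $(w_1,\dots,w_d)$ is a subgroup $\mathcal C\subset\{-1,1\}^d$ with
\begin{equation}\label{eq:code}
|\mathcal C|\le Cd^{q/2},\qquad \frac1{|\mathcal C|}\sum_{z\in\mathcal C}|z\cdot\xi|^s\le C|\xi|^s .
\end{equation}
For a parameter $y\ge2$, which may be arbitrarily large in terms of $d$, consider
\[
u_y(x)=\sum_{z\in\mathcal C}e^{-y(d-z\cdot x)},\qquad x\in Q .
\]

\emph{The index $t$.} On $Q$ we have $d-z\cdot x\ge0$. We may therefore replace $e^{-\tau}$ by a Schwartz function that agrees with it for $\tau\ge0$. Then \eqref{eq:ridge} gives
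\begin{equation}\label{eq:cube-t}
\norm{u_y}{t,Q}\le C|\mathcal C|(y\sqrt d)^t\le Cd^{(q-t)/2}(dy)^t .
\end{equation}

\emph{The index $r$.} The indicator function of the subgroup $\mathcal C$ is an average of characters $z\mapsto\prod_{j\in J}z_j$. Hence $u_y$ is an average of products $\prod_{j=1}^db_\pm(x_j)$, with a sign depending on $j$, where for $|\tau|\le1$
\[
b_\pm(\tau)=e^{-y(1-\tau)}\pm e^{-y(1+\tau)}=(1\mp e^{-2y})\sum_{l\in\mathbb Z}(\pm1)^le^{-y|\tau-1-2l|}.
\]
By Poisson summation, the right side has nonnegative Fourier coefficients as a function of $\tau-1$. Their sum is $b_\pm(1)=1\pm e^{-2y}$. Therefore $\norm{u_y}{0,Q}\le(1+e^{-2y})^d\le2$ for large $y$.

Put $y'=y+1/d$ and $\varepsilon=1/(dy')$. Formula \eqref{eq:A} with $\rho=1$, continued to imaginary frequencies, gives
\[
A_\varepsilon u_{y'}=e^{-1}\varphi(i/\sqrt d)\,u_y .
\]
Here $\varphi(i/\sqrt d)\ge1$, because $\phi\ge0$. By \eqref{eq:A}, the norm of $A_\varepsilon\colon B^0(Q)\to B^r(Q)$ is at most $C\varepsilon^{-r}$. Thus
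\begin{equation}\label{eq:cube-r}
\norm{u_y}{r,Q}\le C(dy)^r .
\end{equation}

\emph{The index $s$.} Fix $\alpha\in C_c^\infty(0,1)$ with $\int\alpha(\tau)e^{-\tau}d\tau=1$ whose moments of order at most $s$ vanish. Define
\[
\ell(u)=\frac1{|\mathcal C|}\sum_{z\in\mathcal C}\int_0^1\alpha(\tau)\,u\Big(\Big(1-\frac\tau{dy}\Big)z\Big)\,d\tau .
\]
Since $|\hat\alpha(\tau)|\le C|\tau|^s$, property \eqref{eq:code} gives $|\ell(e_\xi)|\le C(dy)^{-s}|\xi|^s$. At the point $(1-\tau/(dy))z$, the term of $u_y$ belonging to $z$ equals $e^{-\tau}$, and every other term is at most $e^{-y}$. So $|\ell(u_y)|\ge1/2$ for large $y$, and
\begin{equation}\label{eq:cube-s}
\norm{u_y}{s,Q}\ge c\,(dy)^s .
\end{equation}

Because $s=\theta r+(1-\theta)t$, the powers of $dy$ in \eqref{eq:cube-t}--\eqref{eq:cube-s} cancel. We obtain $C_d\ge c\,d^{(1-\theta)(t-q)/2}$.
\end{proof}

\section{Linear extension operators}\label{sec:linear}

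The map $\mathfrak S$ is nonlinear, since it selects nearly optimal extensions. We now determine what linearity costs. In this section and the next, constants may depend on $d$ and on the domain.

\subsection{A criterion for linear extension}

\begin{definition}[Separation cost]
For a bounded open set $\Omega$ and $N\ge1$, let
\[
\mathfrak m_\Omega(N):=\inf\big\{\norm\chi0:\ \chi\in B^0(\R^d),\ \chi(x)=1_\Omega(x)\text{ whenever }\dist(x,\partial\Omega)>1/N\big\}.
\]
\end{definition}

This is the least Barron norm of a classifier for $\Omega$ with margin $1/N$. By an extension map we mean any map $E$ with $(Eu)|_\Omega=u$.

\begin{theorem}[Linear extension]\label{thm:linear}
Let $\Omega$ be a bounded Lipschitz domain and let $\gamma\ge0$. The following are equivalent.
\begin{enumerate}
\item[(i)] For some $s\ge0$ there is a Lipschitz extension map $B^{s+\gamma}(\Omega)\to B^s(\R^d)$.
\item[(ii)] For some $s\ge0$ there is a bounded linear extension map $B^{s+\gamma}(\Omega)\to B^s(\R^d)$.
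\item[(iii)] There is $C$ such that $\mathfrak m_\Omega(N)\le CN^\gamma$ for all $N\ge1$.
\item[(iv)] For every $k\in\mathbb N$ there is one linear extension map that is bounded from $B^{s+\gamma}(\Omega)$ to $B^s(\R^d)$ for all $0\le s\le k$.
\end{enumerate}
The implications {\rm(i)}$\Rightarrow${\rm(ii)}$\Rightarrow${\rm(iii)} hold for every bounded open set.
\end{theorem}

\begin{proof}
Clearly (iv) implies (i).

(i)$\Rightarrow$(ii). Godefroy and Kalton \cite[Sect.~3]{GK} proved that a bounded linear map from a Banach space onto a separable Banach space has a bounded linear right inverse as soon as it has a Lipschitz one. Apply this to the projection $(u,U)\mapsto u$ on the Banach space
\[
\{(u,U)\in B^{s+\gamma}(\Omega)\times B^s(\R^d):\ U|_\Omega=u\}.
\]

(ii)$\Rightarrow$(iii). Let $E$ be the linear extension map. Choose a real even function $\psi\in C_c^\infty(B(0,1))$ with $\int\psi^2=1$ whose moments of order at most $s$ vanish. With $\psi_N=N^d\psi(N\cdot)$ we have $\norm{\psi_N*U}0\le CN^{-s}\norm Us$. Define
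\[
\chi:=N^{-d}\int\hat\psi(\xi/N)\;e_{-\xi}\cdot(\psi_N*Ee_\xi)\,d\xi .
\]
Multiplication by $e_{-\xi}$ is an isometry of $B^0(\R^d)$. The integral therefore converges in this space, and
\[
\norm\chi0\le CN^{-s-d}\int|\hat\psi(\xi/N)|\,\jb\xi^{s+\gamma}\,d\xi\le CN^\gamma .
\]
Fix $x$, and let $u_x$ be the restriction of $\psi(N(\cdot-x))$ to $\Omega$. By the linearity and continuity of $E$,
\[
\chi(x)=(\psi_N*Eu_x)(x).
\]
If $B(x,1/N)$ misses $\Omega$, then $u_x=0$ and $\chi(x)=0$. If this ball lies in $\Omega$, then $Eu_x=u_x$ on it, and $\chi(x)=\int\psi^2=1$.

(iii)$\Rightarrow$(iv). A bounded Lipschitz domain has the uniform cone property. That is, there are finitely many open sets $O_l$ covering $\overline\Omega$, unit vectors $v_l$, and numbers $b,h_0\in(0,1)$ such that
\begin{equation}\label{eq:cone}
B(x+hv_l,bh)\subset\Omega\qquad\text{if } x\in\overline\Omega,\ \dist(x,O_l)\le h_0,\ 0<h\le h_0 .
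\end{equation}
Take $\vartheta_l\in C_c^\infty(O_l)$ with $\sum_l\vartheta_l=1$ on $\Omega$. Fix an integer $n>k+\gamma$. Choose $P_l\in C_c^\infty(B(v_l,b/2))$ with integral one and vanishing moments of orders $1,\dots,n$. This is possible because monomials are linearly independent on every ball. With $h_j=2^{-j}h_0$, set
\[
P_{l,j}U(x)=\int P_l(y)U(x+h_jy)\,dy,\qquad D_{l,0}=P_{l,0},\qquad D_{l,j}=P_{l,j}-P_{l,j-1}\quad(j\ge1).
\]
The Fourier multiplier of $D_{l,j}$ is bounded by $C\min\{h_j\jb\xi,(h_j\jb\xi)^{-1}\}^n$. If $x\in O_l$ and $\dist(x,\Omega)\le bh_j/2$, then \eqref{eq:cone} shows that $D_{l,j}U(x)$ depends only on $U|_\Omega$.

Mollifying the functions provided by (iii), we obtain functions $\chi_j$ that equal $1_\Omega$ at distance greater than $b^2h_j/8$ from $\partial\Omega$ and satisfy
\[
\int|\hat\chi_j(\xi)|\,(1+h_j|\xi|)^k\,d\xi\le Ch_j^{-\gamma}.
\]
The translate $\chi_{l,j}(x)=\chi_j(x+bh_jv_l/4)$ equals one on $\Omega\cap O_l$, by \eqref{eq:cone}. It vanishes where $\dist(x,\Omega)>bh_j/2$. Consequently
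\[
Eu:=\sum_l\vartheta_l\sum_{j\ge0}\chi_{l,j}\,D_{l,j}U
\]
does not depend on the choice of the extension $U$ of $u$, and it is linear in $u$. On $\Omega$ the inner sums telescope, so $Eu=u$ there. Finally, for $0\le s\le k$,
\[
\norm{Eu}s\le C\int|\hat U(\xi)|\sum_jh_j^{-s-\gamma}(1+h_j|\xi|)^s\min\Big\{h_j\jb\xi,\frac1{h_j\jb\xi}\Big\}^n d\xi\le C\norm U{s+\gamma}.
\]
Taking the infimum over $U$ completes the proof.
\end{proof}

\subsection{Verifying the criterion}

The separation cost is large when the boundary is nearly flat, on a sufficiently large scale, in many different directions.

\begin{prop}\label{prop:cost}
Let $\Omega\subset\R^d$ be nonempty, bounded and open.
\begin{enumerate}
\item[(a)] The function $\mathfrak m_\Omega$ is unbounded.
\item[(b)] If $\Omega$ is a convex polytope with $n$ facets, then $\mathfrak m_\Omega(N)\le C(1+\log N)^n$.
\item[(c)] If $\Omega$ is a Lipschitz domain, then $\mathfrak m_\Omega(N)\le CN^\nu$.
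\item[(d)] If $\Omega$ is a union of open balls of one radius $\rho$, then $\mathfrak m_\Omega(N)\ge cN^\nu$ for large $N$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Suppose not. Then a weak-$*$ limit of the measures $\hat\chi\,d\xi$, as $N\to\infty$, represents a continuous function that equals one on $\Omega$ and zero outside $\overline\Omega$. This is impossible.

(b) A mollification at scale $1/N$ of the indicator function of a fixed interval has $B^0(\R)$ norm at most $C(1+\log N)$. Multiply $n$ ridge functions of this kind, one for each facet, using sufficiently long intervals. The product equals $1_\Omega$ outside a $C/N$-neighbourhood of $\partial\Omega$, and the norm $\norm\cdot0$ is submultiplicative.

(c) We have $\norm{1_\Omega(\cdot+h)-1_\Omega}{L^2}^2\le C|h|$. Plancherel's theorem gives $\int_{M\le|\xi|\le2M}|\hat1_\Omega|^2\le C/M$ for $M\ge1$. By the Cauchy--Schwarz inequality, $\int_{M\le|\xi|\le2M}|\hat1_\Omega|\le CM^\nu$. Mollify $1_\Omega$ at scale $1/N$ and sum over dyadic $M$.

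(d) For a unit vector $v$, let $x_v$ maximize $v\cdot x$ on $\overline\Omega$. By compactness, $x_v$ lies in the closure of a ball of radius $\rho$ contained in $\Omega$. This ball must be $B(x_v-\rho v,\rho)$.

Put $L=2+1/\rho$. Choose $\alpha\in C_c^\infty(\{L<|\tau|<2L\})$ with $\int_{-\infty}^0\alpha=1$ whose moments of orders $0,\dots,d$ vanish. The part of $\alpha$ on the positive axis is used to cancel the moments. Let $g$ be a smooth radial function on $\R^{d-1}$, supported in the unit ball, with integral one. Define
\[
\ell_v(U)=\int_\R\int_{v^\perp}\alpha(\tau)\,g(y)\,U\big(x_v+N^{-1}\tau v+N^{-1/2}y\big)\,dy\,d\tau .
\]
The points with $\tau>L$ have distance greater than $1/N$ from $\Omega$. For $N\ge(2L+1)/\rho$, the points with $-2L<\tau<-L$ lie in $B(x_v-\rho v,\rho-1/N)$. Hence $\ell_v(\chi)=1$ for every $\chi$ admissible in the definition of $\mathfrak m_\Omega(N)$.

On the other hand,
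\[
|\ell_v(e_\xi)|\le C\min\{1,|\xi|/N\}^{d-1}\big(1+N^{-1/2}|\xi-(\xi\cdot v)v|\big)^{-d}.
\]
Let $\mathcal V$ be a maximal $N^{-1/2}$-separated set of unit vectors, so that $|\mathcal V|\ge cN^\nu$. For $\xi\ne0$ and $j\ge0$, at most $C(2^j\max\{1,N/|\xi|\})^{d-1}$ vectors $v\in\mathcal V$ satisfy $|\xi-(\xi\cdot v)v|\le2^jN^{1/2}$. Summing over $j$ gives $\sum_{v\in\mathcal V}|\ell_v(e_\xi)|\le C$, uniformly in $\xi$ and $N$. Therefore
\[
cN^\nu\le\sum_{v\in\mathcal V}\ell_v(\chi)\le C\norm\chi0 .\qedhere
\]
\end{proof}

A bounded $C^{1,1}$ domain satisfies the hypotheses of both (c) and (d). Together with Theorem~\ref{thm:linear}, this proves the following result.

\begin{theorem}[Exact loss of smoothness]\label{thm:loss}
Let $d\ge2$ and $s,\gamma\ge0$. Consider extension maps $B^{s+\gamma}(\Omega)\to B^s(\R^d)$ that are bounded and linear, or merely Lipschitz.
\begin{enumerate}
\item[(a)] For $\gamma=0$ no such map exists on any nonempty bounded open set.
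\item[(b)] On a bounded convex polytope such a map exists if and only if $\gamma>0$.
\item[(c)] On a bounded $C^{1,1}$ domain such a map exists if and only if $\gamma\ge(d-1)/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Passing through $L^2$ Sobolev spaces and their extension operators loses any $\gamma>d/2$, compare the embeddings in \cite{CLT,LiaoMing}. On a smooth domain, the best linear operator saves only half a derivative over this detour.
\end{remark}

\section{Spectral Barron spaces on the sphere}\label{sec:sphere}

Let $\Sph$ be the unit sphere in $\R^d$, with surface measure $dS$. For smooth $f$, stationary phase gives $|\int_\Sph f e_\xi\,dS|\le C_f\jb\xi^{-\nu}$. Thus, for $s\ge-\nu$, every $U\in B^s(\R^d)$ has a distributional trace on $\Sph$. For $s\ge0$ this is the ordinary restriction. We define $B^s(\Sph)$ and $\norm\cdot{s,\Sph}$ by \eqref{eq:quotient}, with traces in place of restrictions. By Lemma~\ref{lem:cutoff}, measures may again be admitted.

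A function that oscillates along the sphere may be the trace of a much faster oscillation in an almost normal direction. The competition between these two extensions changes the interpolation exponent.

\begin{theorem}[Interpolation on the sphere]\label{thm:sphere}
Let $-\nu\le r<s<t$ with $s\ge0$, and put
\[
\lambda:=\frac{s+2\nu}{s+\nu}\in(1,2],\qquad \theta_*:=\frac{t-s}{t-s+\lambda(s-r)} .
\]
For $\theta'\in[0,1]$, the inequality
\begin{equation}\label{eq:sphere}
\norm u{s,\Sph}\le C\,\norm u{r,\Sph}^{\theta'}\,\norm u{t,\Sph}^{1-\theta'},\qquad u\in B^t(\Sph),
\end{equation}
holds with some constant $C$ if and only if $\theta'\le\theta_*$.
\end{theorem}

\begin{proof}
We write $x=(x',x_d)$. Both directions use the estimate
\begin{equation}\label{eq:CS}
\norm f{q,\Sph}\le CN^{q+\nu}\big(\norm f{L^2(\Sph)}+N^{-n}\norm f{H^n(\Sph)}\big),
\end{equation}
valid for $q\ge0$, $N\ge1$ and integers $n>q+\nu$. To prove it, use a partition of unity and rotations to reduce to $f$ supported near the north pole. Write $f=f_0(x')$ there, and extend it as $f_0(x')\vartheta(x_d)$, where $\vartheta\in C_c^\infty(0,2)$ equals one on $[1/2,1]$. Then apply the Cauchy--Schwarz inequality in $\R^{d-1}$ with the weight $\jb{\xi'/N}^n$.

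\emph{Sufficiency.} Let $\Pi_l$ be the projection onto the spherical harmonics of degree $l$. Take a smooth function $0\le\eta\le1$ that equals one on $[0,1]$ and zero on $[2,\infty)$. For $N\in\mathbb N$ set $L_N=\sum_l\eta(l/N)\Pi_l$. This operator has a kernel $k_N(x\cdot y)$ whose $L^1(\Sph)$ norm in $y$ is bounded uniformly in $N$, see \cite[Sect.~2.6]{DX}.

Write $\xi=|\xi|v$ with $v\in\Sph$. The reflection that exchanges $x$ and $v$ shows that
\[
L_Ne_\xi(x)=\int_\Sph k_N(v\cdot y)\,e_{|\xi|y}(x)\,dS(y),\qquad x\in\Sph .
\]
Hence $\norm{L_Ne_\xi}{s,\Sph}\le C\jb\xi^s$, and the operators $L_N$ are uniformly bounded on $B^s(\Sph)$.

For a second bound we use the Funk--Hecke formula, which gives
\[
\norm{\Pi_le_\xi}{L^2(\Sph)}^2=c_d\,(\operatorname{rank}\Pi_l)\,|\xi|^{2-d}J_{l+d/2-1}(|\xi|)^2 .
\]
The Bessel functions satisfy $J_\mu(y)^2\le C/y$ for $0\le\mu\le y/2$, see \cite[\S13.74]{Watson}. Summing over $l\le2N$, we find $\norm{L_Ne_\xi}{L^2(\Sph)}\le C(N/\jb\xi)^\nu$ for $|\xi|\ge4N+d$. For smaller $\xi$ this is trivial. As $L_Ne_\xi$ has degree at most $2N$, estimate \eqref{eq:CS} applies, and
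\[
\norm{L_Ne_\xi}{s,\Sph}\le C\min\{\jb\xi^s,\;N^{s+2\nu}\jb\xi^{-\nu}\}\le CN^{\lambda(s-r)}\jb\xi^r .
\]
In the last step we used that the two entries agree at $\jb\xi=N^\lambda$, and that $-\nu\le r<s$.

Next we claim that $\norm{e_\xi-L_Ne_\xi}{s,\Sph}\le CN^{s-t}\jb\xi^t$. For $|\xi|>N/20$ this follows from the uniform boundedness of $L_N$. For $|\xi|\le N/20$, the Taylor remainder $\sum_{j>N}(i|\xi|y)^j/j!$ is bounded by $2^{-N}$ for complex $|y|\le3$. By Cauchy's estimates and \eqref{eq:ridge}, the function $e_\xi$ is within $C2^{-N}$ of a polynomial of degree at most $N$ in $B^s(\Sph)$. Since $L_N$ reproduces this polynomial, the claim follows.

Together these bounds give
\[
\norm u{s,\Sph}\le CN^{\lambda(s-r)}\norm u{r,\Sph}+CN^{s-t}\norm u{t,\Sph},\qquad N\in\mathbb N .
\]
Balancing the terms proves \eqref{eq:sphere} for $\theta'=\theta_*$. Smaller values follow from $\norm u{r,\Sph}\le\norm u{t,\Sph}$.

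\emph{Necessity.} For large $N$, put $M=N^\lambda$ and $h=N/M$. Note that $N\le M\le N^2$ and
\begin{equation}\label{eq:balance}
(Nh)^\nu=(M/N)^s .
\end{equation}
Fix a nonzero real function $g\in C_c^\infty(\R^{d-1})$ supported in $\{1/4\le|y|\le1/2\}$. Let $f_N$ be the restriction to $\Sph$ of
\[
e^{iMx_d}\,g(x'/h)\,\vartheta(x_d).
\]
The Fourier transform of this extension is $h^{d-1}\hat g(h\xi')\hat\vartheta(\xi_d-M)$. This gives the first of the two bounds
\begin{equation}\label{eq:fN}
\norm{f_N}{r,\Sph}\le CM^r,\qquad \norm{f_N}{t,\Sph}\le CN^{t+\nu}h^\nu=CN^{t-s}M^s .
\end{equation}
For the second, substitute $x_d=\sqrt{1-|x'|^2}$. On the support of $f_N$, the phase $Mx_d$ has gradient $O(N)$ and higher derivatives $O(N^2)$. Also $1/h\le N$. So the derivatives of $f_N$ of order $n$ are $O(N^n)$. The support has measure $O(h^{2\nu})$, and \eqref{eq:CS} applies.

To bound the middle norm from below, we show that
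\begin{equation}\label{eq:dual}
I(\xi):=h^{-2\nu}\Big|\int_\Sph\overline{f_N}\,e_\xi\,dS\Big|\le C\big(\jb\xi/M\big)^s .
\end{equation}
The trivial bound $I\le C$ suffices if $s=0$ or $|\xi|\ge M/2$. Assume that $s>0$ and $|\xi|<M/2$. The substitution $x'=hy$ gives
\[
I(\xi)=\Big|\int e^{iNh\,\Phi(y)}\frac{g(y)\,dy}{\sqrt{1-h^2|y|^2}}\Big|,\qquad
\Phi(y)=\frac{\xi'\cdot y}N+\Big(1-\frac{\xi_d}M\Big)\frac{1-\sqrt{1-h^2|y|^2}}{h^2}.
\]
On $|y|\le3/4$ the Hessian of $\Phi$ is at least half the identity, and its derivatives of each order $\ge2$ are bounded uniformly in $\xi$ and $N$. Stationary phase \cite[Sect.~7.7]{Hormander} gives $I\le C(Nh)^{-\nu}$. By \eqref{eq:balance}, this proves \eqref{eq:dual} for $|\xi|\ge N/16$. For $|\xi|<N/16$ we have $|\nabla\Phi|\ge1/16$ on the support of $g$, so $I\le C_n(Nh)^{-n}$ for every $n$. Since $s>0$, the number $Nh=N^{2-\lambda}$ is a positive power of $M$, and \eqref{eq:dual} follows.

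Integrate \eqref{eq:dual} against the Fourier transform of any extension of $f_N$. As $\int_\Sph|f_N|^2dS\ge ch^{2\nu}$, we obtain $\norm{f_N}{s,\Sph}\ge cM^s$. In view of \eqref{eq:fN}, inequality \eqref{eq:sphere} then requires
\[
c\le N^{-\theta'\lambda(s-r)+(1-\theta')(t-s)}\qquad\text{for all large }N.
\]
This means $\theta'\le\theta_*$.
\end{proof}

\begin{remark}
For $-\nu\le r<t$ and $t>0$, no extension map from the sphere, linear or not, is bounded for both indices $r$ and $t$. Otherwise \eqref{eq:whole} would give \eqref{eq:sphere} with $\theta'=\theta>\theta_*$.
\end{remark}

\section{Inverse problems on domains and on the sphere}\label{sec:inverse}

Let $X$ be a bounded domain or the sphere, let $a,p>0$, and let $F\colon B^p(X)\to Y$ map into a Banach space $Y$. We adopt the link condition of \cite{LM}, stated for the restriction norms and without any support constraint.

\begin{ass}[Link condition]\label{ass:link}
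There are constants $0<c_F\le C_F$ such that, for all $u_1,u_2\in B^p(X)$,
\[
c_F\norm{u_1-u_2}{-a,X}\le\norm{F(u_1)-F(u_2)}Y\le C_F\norm{u_1-u_2}{-a,X}.
\]
\end{ass}

\begin{xmpl}
Let $Y$ be the quotient of $B^0(\Omega)$ by the kernel of $I-\Delta$. Let $F(u)$ be the class of solutions $y\in B^0(\Omega)$ of $y-\Delta y=u$ in $\Omega$. Since $I-\Delta$ is an isometry from $B^0(\R^d)$ onto $B^{-2}(\R^d)$, this source problem satisfies Assumption~\ref{ass:link} with $a=2$ and $c_F=C_F=1$.
\end{xmpl}

We measure conditional stability by the modulus of continuity
\[
\omega(\delta):=\sup\big\{\norm{u_1-u_2}{L^\infty(X)}:\ \norm{u_1}{p,X}\le1,\ \norm{u_2}{p,X}\le1,\ \norm{F(u_1)-F(u_2)}Y\le\delta\big\}.
\]

\begin{theorem}[Conditional stability]\label{thm:stability}
Let Assumption~\ref{ass:link} hold.
\begin{enumerate}
\item[(a)] If $X=\Omega$ satisfies Assumption~\ref{ass:star}, then for $0<\delta\le C_F$
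\[
(\delta/C_F)^{\frac p{p+a}}\le\omega(\delta)\le C\,\kappa^{\frac{ap}{p+a}}\,(\delta/c_F)^{\frac p{p+a}},
\]
where $C$ depends only on $a$ and $p$.
\item[(b)] If $X=\Sph$ and $a\le(d-1)/2$, then $\omega(\delta)\asymp\delta^{\frac p{p+2a}}$ as $\delta\to0$, with constants that may depend on $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
The norm $\norm\cdot{0,X}$ dominates the uniform norm. The upper bounds therefore follow from Theorems~\ref{thm:free} and~\ref{thm:sphere} with $(r,s,t)=(-a,0,p)$. On the sphere, $s=0$ gives $\lambda=2$.

For the lower bounds take $u_2=0$. In (a) take $u_1=\jb\xi^{-p}e_\xi$ with $\jb\xi^{p+a}=C_F/\delta$. In (b) take $u_1=cN^{-p}f_N$ with $M=N^2$. By \eqref{eq:fN}, a small $c$ gives $\norm{u_1}{p,\Sph}\le1$ and $\norm{u_1}{-a,\Sph}\le N^{-p-2a}$, while $\sup|u_1|=cN^{-p}\sup|g|$. Choose $N^{p+2a}=C_F/\delta$.
\end{proof}

On the ball, the Tikhonov argument of \cite{LM} now gives an error bound in which neither the rate nor the constant involves the dimension.

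\begin{corollary}[Rate and complexity]
Let $X=\Omega$ be the unit ball, let $p\ge1$, and let Assumption~\ref{ass:link} hold. Suppose that $u^\dagger$ is real valued, $\norm{u^\dagger}{p,\Omega}\le1$, and $\norm{F(u^\dagger)-y^\delta}Y\le\delta$ with $0<\delta\le1$. Let $u^\delta$ minimize
\[
J(u)=\norm{F(u)-y^\delta}Y^2+\delta^2\norm u{p,\Omega}
\]
over real-valued $u\in B^p(\Omega)$, up to an error $\delta^2$. Then
\[
\norm{u^\delta-u^\dagger}{L^\infty(\Omega)}\le C\delta^{\frac p{p+a}} .
\]
Moreover, for every sigmoidal activation and every probability measure $\pi$ on $\Omega$, the function $u^\delta$ is within $C\delta^{p/(p+a)}$ in $L^2(\pi)$ of a network \eqref{eq:net} with $n=\lceil\delta^{-2p/(p+a)}\rceil$ neurons. The constant $C$ depends only on $a$, $p$ and $c_F$.
\end{corollary}

\begin{proof}
We have $J(u^\delta)\le J(u^\dagger)+\delta^2\le3\delta^2$. Hence $\norm{u^\delta}{p,\Omega}\le3$ and $\norm{u^\delta-u^\dagger}{-a,\Omega}\le3\delta/c_F$. Theorem~\ref{thm:free}(a) gives the first assertion. Barron's theorem \cite[Thm.~1]{Barron} provides a network with $n$ neurons whose $L^2(\pi)$ distance from $u^\delta$ is at most an absolute constant times $\norm{u^\delta}{1,\Omega}/\sqrt n$.
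\end{proof}

\section{Discussion and conclusion}

For classical function spaces on smooth domains, interpolation is usually derived from a linear extension operator. For spectral Barron spaces the two questions have different answers. On the ball, interpolation holds with dimension-free constants, although every Lipschitz extension map loses $(d-1)/2$ derivatives. On the cube, linear extension loses arbitrarily little smoothness, but the interpolation constant grows like a power of $d$ when $r\ge0$ and $t>2$. On the sphere the interpolation exponent itself changes.

Some questions remain. We have not determined the exact order of the constant on the cube for $s<2$. In particular, we do not know whether it stays bounded when $0\le r<s<t\le2$. It is also open whether a lossless extension map can be uniformly continuous on bounded sets. Finally, our upper bound on the sphere uses its symmetry. A version for general curved hypersurfaces would be useful for inverse problems with boundary data.

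\end{document}
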